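# On Adversarial Examples and Cubic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A provable attack on a polynomial classifier must match the maximum of a polynomial over an $\ell_\infty$ ball, and may use a ball $\gamma$ times larger to do so. Awasthi, Dutta and Vijayaraghavan achieved $\gamma=O(\sqrt{\log n})$ for quadratics, by a rounding that preserves the first two moments of a semidefinite program (SDP). We ask *(i) how many moments can a rounding preserve, (ii) what do lower-order terms cost, and (iii) which classes admit an efficient attack at all?*

We show that three moments can be preserved. This gives attacks and robustness certificates for all cubics with $\gamma=\tilde O(\sqrt n)$, which is tight for our SDP. A second attack achieves $\gamma=O(\sqrt n)$. Up to logarithmic factors, the best possible $\gamma$ equals the best approximation ratio for cubic forms over symmetric polytopes, although homogeneous cubics need only the cube root of that ratio. Finally, every class defined by a finite list of monomial patterns either admits $\gamma=O(\sqrt n)$ or is NP-hard even for exponentially large $\gamma$.

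## 1 Introduction

An adversarial example for a classifier $\mathrm{sgn}(f)$ at a point $x^*$ is a nearby point with a different label. When $f$ is a polynomial, searching for one amounts to maximizing a polynomial $g$ over a cube $[-\delta,\delta]^n$. Approximating the maximum value is of little use, because the constant term can put the decision threshold anywhere.

Awasthi, Dutta and Vijayaraghavan [ADV19] therefore relax the radius and keep the value. They seek a point $\hat z$ with
$$g(\hat z)\ \ge \max_{\|z\|_\infty\le\delta} g(z),\qquad \|\hat z\|_\infty\le\gamma\delta .$$
They call a translation-invariant linear space of polynomials *admissible* if this problem can be solved efficiently on it, and they base their robust learning algorithms on this notion.

For quadratics they obtain $\gamma=O(\sqrt{\log n})$. Their rounding is a random vector whose first two moments are exactly those of an SDP solution. The factor is the square root of the best known approximation ratio for quadratic forms. Rescaling gives the same factor in the homogeneous case, so the linear term costs nothing. They leave higher degrees open, noting that the available algorithms treat homogeneous polynomials.

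We examine which features of the quadratic case survive. *Can a rounding preserve more than two moments while staying in a bounded cube? Are lower-order terms always free? Where does admissibility end?*

**Our Contributions**

**Rounding Three Moments.** We consider an SDP with $2n$ matrix inequalities of order $n+1$. We show that every feasible solution has the same first three moments as a distribution on a cube of radius $O(\sqrt n\log^{5/2}n)$ (Theorem 4.1 and Corollary 4.3). This yields an attack and a checkable robustness certificate for every cubic classifier. The bound is tight for this SDP up to the logarithmic factor. We know of no earlier guarantee for general cubics in which $\gamma$ depends on $n$ alone. The difficulty is that the covariance of the SDP solution may have eigenvalues on $n$ widely separated scales, and none of them can be discarded.

**The Price of Lower-Order Terms.** Suppose cubic forms can be maximized within a ratio $\alpha$ over central sections of the cube. Rescaling then gives $\gamma=\alpha^{1/3}$ for homogeneous cubics. For general cubics, we prove that the best $\gamma$ and the best $\alpha$ agree up to logarithmic factors and a tripling of the dimension (Theorems 5.1 and 6.1). Lower-order terms thus cube the price. Under the noisy 3-XOR hypothesis, general cubics need $\gamma\ge n^{1/4-o(1)}$, while homogeneous ones admit $\tilde O(n^{1/6})$. The same framework gives an unconditional attack with $\gamma=O(\sqrt n)$.

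**A Dichotomy for Admissibility.** We classify all classes defined by finitely many monomial patterns (Theorem 7.1). Each one either admits $\gamma=O(\sqrt n)$ or is NP-hard for $\gamma=2^{n^c}$, for every constant $c$. For example, quadratics and multilinear quartics are each admissible, but their sums are not.

**Paper Outline.** Sections 2 and 3 cover earlier work and definitions. Section 4 gives the SDP and its rounding. Sections 5 and 6 prove the two directions of the equivalence with cubic forms. Section 7 proves the dichotomy, and Section 8 lists open problems.

## 2 Related Work

The quadratic algorithm of [ADV19] builds on SDP algorithms for quadratic programming [NRT99, CW04]. For quadratic networks, the Euclidean distance to the decision boundary is computed exactly by an SDP [KLP24]. For higher degrees, [ADM26] studies this distance by algebraic methods. The work of [LMV26] avoids computing the extrema of a polynomial by learning it together with bounds on its range, for Gaussian data.

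Cubic forms can be maximized within a factor $O(\sqrt{n/\log n})$ over the cube [KN08] and the sphere [So11], and within $\tilde O(\sqrt n)$ over intersections of centered ellipsoids [HLZ10]. We borrow from Khot and Naor [KN08] the idea of fixing one argument of a trilinear form at random and treating the other two by an SDP. For inhomogeneous polynomials, the guarantees of [HLZ15] are relative to the range $\max g-\min g$, so they do not determine the sign of the maximum.

Ahmadi and Zhang [AZ22] decide in polynomial time whether a point is a local minimum of a cubic. Anandkumar and Ge [AG16] escape third-order saddle points by comparing the third derivative with the Hessian on nested eigenspaces, and we use related comparisons. Both results are local, whereas we compete with the global optimum over a prescribed ball. Testing nonnegativity of quartics is NP-hard [MK87], so the intractability of the full quartic class is essentially classical.

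The closest predecessor of Section 4 is the matrix cube theorem of Ben-Tal and Nemirovski [BN02], whose sharp constant was determined in [HKMS19]. In our language, it gives certificates with $\gamma=O(\sqrt n)$ for the special cubics $x^T(A_0+\sum_i y_iA_i)x$. There the variables come already split into two groups, and the polynomial is homogeneous in $x$. Corollary 4.3 extends the theorem to all cubics, at a polylogarithmic cost. The binary decomposition in our proof follows the classical Rademacher–Menshov argument.

## 3 Model and Preliminaries

By rescaling we take $\delta=1$, and we write $B=[-1,1]^n$. We assume $n$ exceeds a large constant, adding unused variables if necessary. A *cubic* is a polynomial of degree at most three. A *cubic form* $T$ is a homogeneous polynomial of degree three, and $T(u,v,w)$ is the symmetric trilinear form with $T(w,w,w)=T(w)$. For a symmetric matrix $A$ we write $A(w)=w^TAw$. Throughout, $G$ and $G'$ are independent uniform vectors in $\{\pm1\}^n$.

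**Definition 3.1 (radius approximation).** A *$\gamma$-radius approximation* for a class of polynomials takes a member $g$ with rational coefficients and a tolerance $\varepsilon>0$. With probability at least $2/3$, it returns $\hat z\in\gamma B$ with $g(\hat z)\ge\max_B g-\varepsilon$. Its running time is polynomial in the input length and $\log(1/\varepsilon)$.

Repeating and keeping the best point makes the failure probability exponentially small. To attack $\mathrm{sgn}(f)$ at a point $x^*$ with label $y$, take $g(z)=-yf(x^*+z)$. If $g(\hat z)>0$, we have an adversarial example. Otherwise $yf\ge-\varepsilon$ on all of $x^*+B$.

**Definition 3.2 (Cubic Programming).** Given a cubic form $T$ and a subspace $W\subseteq\mathbb R^n$, maximize $T$ over $W\cap B$. An *$\alpha(n)$-approximation* is a randomized polynomial-time algorithm that finds a feasible point of value at least $1/\alpha(n)$ times the optimum.

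**A Note about Precision.** The tolerance $\varepsilon$ is needed because maximizers can be irrational. As in [ADV19], we describe convex programs and linear algebra as if they were solved exactly. Computing them to polynomially many bits affects only $\varepsilon$. For this purpose, in Section 4 one first mixes the SDP solution with an exponentially small multiple of the uniform measure on $B$. In Section 5 one rounds each iterate to a fixed fine grid in $B$.

We use three known facts. The first follows from hypercontractivity [OD14, Section 10.3] and the Paley–Zygmund inequality.

**Fact 3.3.** For every $d$ there is $c_d>0$ with the following property. Let $f$ be a polynomial of degree at most $d$ in independent two-valued random variables, where each value has probability at least $1/3$. If $f$ has standard deviation $\sigma$, then for all $t>0$,
$$\Pr[f\ge\mathbb Ef+c_d\sigma]\ge c_d,\qquad \Pr[|f-\mathbb Ef|>t\sigma]\le c_d^{-1}\exp(-c_dt^{2/d}).$$

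The second is the homogeneous case of the rounding in [ADV19, Lemma 4.4], with signs in place of Gaussians. It is immediate from Fact 3.3.

**Fact 3.4.** Let $A$ be symmetric, and let $X\succeq0$ have diagonal entries at most one. With constant probability, $w=X^{1/2}G$ satisfies $A(w)\ge\langle A,X\rangle$ and $\|w\|_\infty=O(\sqrt{\log n})$.

**Fact 3.5 (Kashin [Kas77]; see [LV10]).** Let $U$ consist of $n$ rows of a uniformly random orthogonal matrix of order $2n$, divided by $\sqrt{2n}$. With high probability, $U[-1,1]^{2n}$ lies in the Euclidean unit ball and contains the Euclidean ball of radius $c$, for an absolute constant $c>0$.

## 4 Finding Adversarial Examples by Rounding Three Moments

Our relaxation optimizes over linear functionals $L$ on the space of cubics:
$$\mathrm{SDP}(g)=\max L(g)\quad\text{s.t.}\quad L(1)=1,\quad L\big((1\pm z_i)\,\ell(z)^2\big)\ge0\ \ \text{for all } i\in[n]\text{ and affine }\ell. \tag{1}$$
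For each $i$ and each sign, the constraint says that a matrix of order $n+1$ is positive semidefinite.

**Theorem 4.1.** *There is $\gamma_n=O(\sqrt n\log^{5/2}n)$ such that every cubic $g$ satisfies*
$$\max_{B}g\ \le\ \mathrm{SDP}(g)\ \le\ \max_{\gamma_nB}g .$$
*Moreover, the algorithm in Figure 1 is a $\gamma_n$-radius approximation for cubics.*

The first inequality holds because evaluation at a point of $B$ is feasible. For the rest, fix a feasible $L$ and put
$$\mu=L(z),\qquad w=z-\mu,\qquad \Sigma=L(ww^T).$$
The constraints say that $|L(z_i\ell^2)|\le L(\ell^2)$. Hence $\mu\in B$ and $\Sigma\succeq0$. The identity
$$(1-z_i)(1+z_i)^2+(1+z_i)(1-z_i)^2=2(1-z_i^2)$$
gives $\Sigma_{ii}\le1$. We also have $-2\Sigma\preceq L(w_i\,ww^T)\preceq2\Sigma$. So $L(w_i\,ww^T)=\Sigma^{1/2}N_i\Sigma^{1/2}$ for a symmetric matrix $N_i$ of operator norm at most $2$.

Let $N(v)=\sum_iv_iN_i$. Let $b_1,\dots,b_n$ be an orthonormal eigenbasis of $\Sigma$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Then
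$$L\big(\langle v,w\rangle\, ww^T\big)=\Sigma^{1/2}N(v)\Sigma^{1/2},\qquad \sum_jN(b_j)^2=\sum_iN_i^2\preceq4nI. \tag{2}$$

**Rounding Algorithm.** We produce the third moment by rare, large jumps that together use no more covariance than $\Sigma$. A symmetric random vector supplies the remaining covariance. Each jump is attached to a cut in the spectrum of $\Sigma$.

Halve $[n]$ recursively into a binary tree of intervals with at most $H=\lceil\log_2n\rceil+1$ levels. For a node $J$, let $\Pi_J$ be the projection onto $\mathrm{span}\{b_j:j\in J\}$. Let $\Pi_{>J}$ be the projection onto $\mathrm{span}\{b_j:j>\max J\}$. Define:

| Node $J$ | $P_J$ | $Q_J$ | $R_J$ | $t_J$ |
|---|---|---|---|---|
| internal, with left child $J_0$ and right child $J_1$ | $\Pi_{J_0}$ | $\Pi_{J_1}$ | $3\Pi_{J_1}+6\Pi_{>J}$ | $\lambda_{\max J_0}$ |
| leaf $\{j\}$ | $\Pi_J$ | $\Pi_J$ | $\Pi_J+3\Pi_{>J}$ | $\lambda_j$ |

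All these matrices commute with $\Sigma$. The eigenvalues of $\Sigma$ are at least $t_J$ on the range of $P_J$, and at most $t_J$ on the ranges of $Q_J$ and $R_J$.

Every cubic form $T$ satisfies
$$T(w)=\sum_JT(P_Jw,Q_Jw,R_Jw). \tag{3}$$
To see this, expand in the eigenbasis and consider a monomial with indices $i\le j\le k$. If $i=j$, it occurs only at the leaf $\{i\}$. Otherwise it occurs only at the lowest common ancestor of $i$ and $j$. The factors $1,3,6$ in $R_J$ are the corresponding multinomial coefficients.

We discard the nodes with $t_J=0$. For them $Q_J\Sigma^{1/2}=0$, so $L$ vanishes on their terms by (2).

> 1. Solve (1). Set $s=6H^2\sqrt n$.
> 2. For each node $J$, set $r_J=t_J/(3Hs^2)$ and $Z_J=s(\xi_J+\zeta_J+\omega_J)$, where
> $$\xi_J=P_JG,\qquad \zeta_J=\frac{Q_J\Sigma^{1/2}G'}{\sqrt{t_J}},\qquad \omega_J=\frac{R_J\Sigma^{1/2}N(P_JG)\,G'}{12H\sqrt{n\,t_J}} .$$
> 3. Set $S=\sum_Jr_J\,\mathbb E Z_JZ_J^T$, $\ r_0=1-\sum_Jr_J$, and $Z_0=r_0^{-1/2}(\Sigma-S)^{1/2}G$.
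> 4. Sample $\mu+Z_0$ and every $\mu+Z_J$ a large constant number of times. Among the samples in $\gamma_nB$, return the one that maximizes $g$.
>
> **Figure 1:** Rounding the SDP for a cubic $g$.

**Lemma 4.2.** *We have $r_0\ge1/2$ and $S\preceq\Sigma$, so $Z_0$ is well defined. For every cubic $g$,*
$$r_0\,\mathbb Eg(\mu+Z_0)+\sum_Jr_J\,\mathbb Eg(\mu+Z_J)=L(g). \tag{4}$$

*Proof.* Each index equals $\max J_0$ for at most one internal node. Hence $\sum_Jt_J\le2\,\mathrm{tr}\,\Sigma\le2n$, which gives $r_0\ge1/2$.

The vector $\xi_J$ is odd in $G$, the vector $\zeta_J$ is odd in $G'$, and $\omega_J$ is odd in each. The three are therefore centered and pairwise uncorrelated. A product of three of their coordinates has mean zero unless it takes one coordinate from each. So for every cubic form $T$,
$$\mathbb ET(Z_J)=6s^3\,\mathbb ET(\xi_J,\zeta_J,\omega_J). \tag{5}$$

*Second moments.* Each index lies in at most $H$ nodes. Therefore
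$$\sum_Jt_J\,\mathbb E\xi_J\xi_J^T\preceq\sum_J\Sigma P_J\preceq H\Sigma,\qquad \sum_Jt_J\,\mathbb E\zeta_J\zeta_J^T=\sum_J\Sigma Q_J\preceq H\Sigma .$$
Next let $V_J=\mathbb E\,N(P_JG)^2$. This is the sum of $N(b_j)^2$ over the $b_j$ in the range of $P_J$. By (2), $V_J\preceq4nI$ and $\sum_JV_J\preceq4nHI$. For $h\in\mathbb R^n$ and $f=\Sigma^{1/2}h$,
$$t_J\,\mathbb E\langle h,\omega_J\rangle^2=\frac{V_J(R_Jf)}{144H^2n}. \tag{6}$$
The indices to the right of $J$ are partitioned by the right siblings of $J$ and of its ancestors. So $R_J$ is a combination of at most $H$ distinct projections $\Pi_{J'}$, with coefficients at most $6$. By Cauchy–Schwarz, with $J'$ ranging over the whole tree,
$$\sum_JV_J(R_Jf)\le36H\sum_{J'}\sum_JV_J(\Pi_{J'}f)\le144nH^2\sum_{J'}\|\Pi_{J'}f\|_2^2\le144nH^3\|f\|_2^2 .$$
Thus $\sum_Jt_J\,\mathbb E\omega_J\omega_J^T\preceq H\Sigma$ as well. Since $r_Js^2=t_J/(3H)$, the three bounds add up to $S\preceq\Sigma$. By the choice of $Z_0$, the mixture with weights $r_0$ and $r_J$ has mean zero and covariance exactly $\Sigma$.

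*Third moments.* By (2), for every fixed $v$,
$$\mathbb E_{G'}\big[(\Sigma^{1/2}G')(\Sigma^{1/2}N(v)G')^T\big]=L\big(\langle v,w\rangle ww^T\big).$$
Take $v=P_JG$ and use $\mathbb E_G[\langle P_JG,w\rangle P_JG]=P_Jw$. This gives
$$\mathbb ET(\xi_J,\zeta_J,\omega_J)=\frac{L\big(T(P_Jw,Q_Jw,R_Jw)\big)}{12H\sqrt n\;t_J}.$$
Our parameters satisfy $6s^3r_J=12H\sqrt n\,t_J$. So (3) and (5) give $\sum_Jr_J\,\mathbb ET(Z_J)=L(T(w))$. The symmetric vector $Z_0$ has no third moment. Expanding $g$ around $\mu$ now proves (4). ∎

*Proof of Theorem 4.1.* By (4), one of the fewer than $2n+1$ vectors $Z\in\{Z_0\}\cup\{Z_J\}$ has $\mathbb Eg(\mu+Z)\ge L(g)$. The value $g(\mu+Z)$ is a polynomial of degree at most six in $(G,G')$. By Fact 3.3, it is at least $L(g)$ with probability at least $c_6$.

The coordinates of $Z_0$, $\xi_J$ and $\zeta_J$ are linear in the signs and have variance at most $2$. The coordinates of $\omega_J$ are quadratic in the signs. They have variance at most $H^{-2}$, by (6) and the bound $\|R_J\Sigma^{1/2}\|^2\le36t_J$. Fact 3.3 and a union bound show that all these coordinates are $O(\sqrt{\log n})$, except with probability $c_6/2$.

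So with probability at least $c_6/2$, we have both $g(\mu+Z)\ge L(g)$ and $\|\mu+Z\|_\infty=O(s\sqrt{\log n})$. ∎

The weights $r_J$ may be exponentially small. This is why Figure 1 samples each component separately.

**Corollary 4.3.** *(a) Every feasible solution of (1) agrees on cubics with the expectation under some distribution on $\gamma_nB$.*

*(b) Every cubic $f$ that is nonnegative on $\gamma_nB$ can be written as*
$$f=\sum_{i=1}^n\big((1+z_i)\,p_i^++(1-z_i)\,p_i^-\big),$$
*where each $p_i^\pm$ is a sum of squares of affine functions.*

*Proof.* The moment vectors of distributions on $\gamma_nB$ form a compact convex set. We showed that $L(g)\le\max_{\gamma_nB}g$ for every feasible $L$ and every cubic $g$. So no hyperplane separates $L$ from this set, which proves (a).

The uniform measure on $B$ is strictly feasible for (1). By SDP duality, $\mathrm{SDP}(-f)+f$ has the form in (b). Theorem 4.1 gives $\mathrm{SDP}(-f)\le0$, and nonnegative constants also have that form. ∎

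The representation in (b) certifies that $f\ge0$ on $B$. The factor $\sqrt n$ cannot be improved for this SDP, as a matrix cube instance shows.

**Claim 4.4.** *For an absolute constant $c>0$ and every even $n$, some cubic $g$ has $\mathrm{SDP}(g)>0$ and $g\le0$ on $c\sqrt n\,B$.*

*Proof.* Let $m=n/2$, and let $S_1,\dots,S_m$ be independent random symmetric sign matrices of order $m$. For a large constant $C$ and each fixed $y$, we have $\|\sum_iy_iS_i\|\le C\sqrt m\,\|y\|_2$ except with probability $8^{-m}$ [Ver18, Section 4.4]. Fix an outcome where this holds for all sign vectors and all coordinate vectors. The matrices $E_i=S_i/(C\sqrt m)$ then satisfy
$$\|E_i\|\le1,\qquad \mathrm{tr}\,E_i^2=m/C^2,\qquad \Big\|\sum_iy_iE_i\Big\|\le\sqrt m\,\|y\|_\infty .$$
Define $g(x,y)=\sum_iy_i\,x^TE_ix-\frac m{2C^2}\|x\|_2^2$. It is nonpositive whenever $\|y\|_\infty\le\sqrt m/(2C^2)$.

Let $\kappa=1/(m+1)$. Set $L(1)=1$, $L(yy^T)=I$, $L(xx^T)=\kappa I$ and $L(y_i\,xx^T)=\kappa E_i$. Let $L$ vanish on all other monomials. For $\ell=e+\langle a,y\rangle+\langle f,x\rangle$, we have $L(\ell^2)=e^2+\|a\|_2^2+\kappa\|f\|_2^2$ and
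$$|L(y_i\ell^2)|\le2|ea_i|+\kappa\|f\|_2^2,\qquad |L(x_j\ell^2)|\le2\kappa\|f\|_2\big(|e|+\sqrt m\,\|a\|_2\big).$$
Both right-hand sides are at most $L(\ell^2)$, so $L$ is feasible. Finally, $L(g)=\kappa m^2/(2C^2)>0$. ∎

## 5 From Cubic Forms to Adversarial Examples

We next show that any algorithm for cubic forms yields an attack with the same factor. The same framework removes the logarithms from our attack.

**Theorem 5.1.** *(a) An $\alpha(n)$-approximation for Cubic Programming gives an $O(\alpha(3n)+\sqrt{\log n})$-radius approximation for cubics.*

*(b) Cubics have an $O(\sqrt n)$-radius approximation.*

Let $\mathrm{OPT}=\max_Bg$. The algorithm maintains a point $x\in B$. In each round it either closes a constant fraction of the gap to $\mathrm{OPT}$ inside $B$, or reaches $\mathrm{OPT}$ by a single long jump. We analyze one round first.

Suppose we know $\theta>0$ with $\theta\le\mathrm{OPT}-g(x)\le2\theta$. Write
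$$g(x+w)-g(x)=\langle b,w\rangle-A(w)+T(w).$$
Call a point *winning* if its value is at least $g(x)+2\theta$, and hence at least $\mathrm{OPT}$. SDP duality gives
$$\max\{\langle-A,X\rangle:X\succeq0,\ X_{ii}\le1\}=\min\{\mathrm{tr}\,D:D\succeq0\text{ diagonal},\ A+D\succeq0\}.$$
So we can compute one of two objects.

The first is a feasible $X$ of value at least $\theta/32$. Then Fact 3.4, scaled by $8$, gives $w$ with $-A(w)\ge2\theta$ and $\|w\|_\infty=O(\sqrt{\log n})$. The linear and cubic terms are odd in $w$, so one of $x\pm w$ is winning.

The second is a diagonal $D\succeq0$ with $\mathrm{tr}\,D\le\theta/16$ and $A+D\succ0$. In this case put $q(w)=(A+D)(w)+\theta$. For $w\in2B$ we have
$$q(w)\ge\theta,\qquad q(w)-\tfrac54\theta\le A(w)\le q(w). \tag{7}$$
Call $v\in2B$ *steep* if $|T(v)|\ge q(v)/4$. The next two lemmas cover the two possibilities, and the algorithm does not need to know which one holds.

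**Lemma 5.2.** *If no vector is steep, we can find $x'\in B$ with $g(x')\ge g(x)+\theta/18$.*

*Proof.* Let $x+v$ maximize $g$ on $B$. By (7),
$$\langle b,v\rangle\ge\theta+A(v)-T(v)\ge\tfrac34q(v)-\tfrac14\theta\ge\tfrac12q(v).$$
The function $\langle b,w\rangle-q(w)/2$ is concave. Maximizing it over $B-x$ therefore finds $w$ with $\langle b,w\rangle\ge q(w)/2$. This $w$ lies in $2B$ and is not steep. So $x'=x+w/4\in B$ satisfies
$$g(x')-g(x)\ge\big(\tfrac18-\tfrac1{16}-\tfrac1{256}\big)\,q(w)\ge\theta/18. \qquad ∎$$

**Lemma 5.3.** *If some vector is steep, then with high probability we can find a winning point (a) of norm $O(\alpha(3n))$, using the approximation algorithm, and (b) of norm $O(\sqrt n)$, unconditionally.*

*Proof.* Let $v$ be steep, and choose its sign so that $T(v)>0$. By trying all powers of two in a range of polynomial length, we may assume that we know $a$ with $a/2\le q(v)\le a$. Then $T(v)\ge a/8$ and $a\ge\theta$.

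(a) The body $K=\{w\in2B:(A+D)(w)\le a\}$ contains $v$. With $U$ from Fact 3.5, consider the subspace
$$\{(w,y)\in\mathbb R^{3n}:\ (A+D)^{1/2}w=\sqrt a\,Uy\}.$$
Intersect it with $[-1,1]^{3n}$ and project to $w$. The result lies between $\min(c,\frac12)K$ and $K$. The approximation algorithm thus finds $u\in K$ with $T(u)\ge a/\beta$, where $1\le\beta=O(\alpha(3n))$.

The odd function $o(s)=s\langle b,u\rangle+s^3T(u)$ satisfies $o(2s)+2\,o(-s)=6s^3T(u)$. Take $s=3\beta$. Then $o(2s)$ or $o(-s)$ is at least $6s^2a$. At either point the quadratic term costs at most $4s^2a$. So $x+2su$ or $x-su$ is winning.

(b) Let $C=(I+n(A+D)/a)^{-1}$ and draw $\xi\sim N(0,C)$. Note that $C\preceq I$ and $v^TC^{-1}v\le5n$. By Cauchy–Schwarz, the centered Gaussian $T(\xi,v,v)$ has standard deviation at least $T(v)/\sqrt{5n}$. With probability at least $2/n$, it exceeds $\sqrt{\ln n}$ standard deviations. Except with probability $1/n$, we also have
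$$\|\xi\|_\infty=O(\sqrt{\log n}),\qquad A(\xi)\le\tfrac an\,\xi^TC^{-1}\xi\le2a .$$
With high probability, one of polynomially many draws has all three properties. We run the following step on every draw and analyze that one.

Set $s=12\sqrt{n/\ln n}$, so that $3s\,T(\xi,v,v)\ge2a$. The quadratic form $h(w)=3s\,T(\xi,w,w)-A(w)$ has $h(v)\ge a$. Its maximum over $6sB$ is therefore at least $9s^2a$. Solving its SDP relaxation and applying Fact 3.4 gives $w$ with $h(w)\ge8s^2a$ and $\|w\|_\infty=O(s\sqrt{\log n})=O(\sqrt n)$. Finally,
$$\tfrac14g(x+s\xi+w)+\tfrac14g(x+s\xi-w)+\tfrac12g(x-s\xi)=g(x)-s^2A(\xi)+\tfrac12h(w)\ge g(x)+2s^2a .$$
So one of these three points is winning, and each has norm $O(\sqrt n)$. ∎

*Proof of Theorem 5.1.* Start at $x=0$. Let $M$ be the sum of the absolute values of the coefficients of $g$, which bounds the initial gap. In each round, run all the procedures above for every power of two $\theta$ between $\varepsilon/2$ and $M$. Record every point produced that obeys the claimed norm bound. Then move $x$ to the best point of $B$ seen so far.

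While the gap exceeds $\varepsilon$, one value of $\theta$ is correct. For that value, either a winning point is recorded or the gap shrinks by a factor of $35/36$. After $O(\log(2+M/\varepsilon))$ rounds, the best point seen has value at least $\mathrm{OPT}-\varepsilon$. ∎

## 6 Computational Intractability of Finding Adversarial Examples

The linear dependence on $\alpha$ in Theorem 5.1 is necessary.

**Theorem 6.1.** *Let $\gamma\le\mathrm{poly}(n)$. A $\gamma$-radius approximation for cubics gives an $O(\gamma\log^2n)$-approximation for Cubic Programming.*

The reduction subtracts a quadratic penalty from $T$. The degrees of the two terms differ by one, so enlarging the ball by $\gamma$ changes their ratio by only $\gamma$. The obstacle is that a quadratic penalty charges little for sparse vectors, so the attack may return a sparse vector of small value. We collect many such vectors and spread them over the coordinates by multiplicative weights [AHK12]. We then combine them so that their values add.

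*Proof.* We may assume that $T$ does not vanish on $W$. By trying powers of two, we may also assume that we know $\tau$ with $\tau\le\max_{W\cap B}T\le2\tau$. Let $\Pi$ be the orthogonal projection onto $W$, and let $M$ be an upper bound for $T(\Pi z)$ on $\gamma B$.

*One call.* For a probability vector $p$ on $[n]$, define
$$g_p(z)=T(\Pi z)-\frac\tau2\sum_ip_i(\Pi z)_i^2-M\|z-\Pi z\|_2^2 .$$
Its maximum on $B$ is at least $\tau/2$. With $\varepsilon=\tau/4$, the radius approximation returns $z\in\gamma B$ with $g_p(z)\ge\tau/4$. This forces $\|z-\Pi z\|_2\le1$. So $v=\Pi z/(2\gamma)$ lies in $W\cap B$, and
$$T(v)\ge\frac{\tau}{4\gamma}\,\pi,\qquad\text{where}\quad\pi=\sum_ip_iv_i^2+\frac1{8\gamma^2}\le2. \tag{8}$$

*Spreading the vectors.* Given $v^{(1)},\dots,v^{(k)}$, let $\ell_i=\sum_{j\le k}(v^{(j)}_i)^2$. Make the next call with $p_i$ proportional to $e^{\ell_i}$. Stop as soon as the values of $\pi$ sum to at least $\ln n$. This takes $O(\gamma^2\log n)$ calls.

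Since $e^t\le1+2t$ on $[0,1]$, each call multiplies $\sum_ie^{\ell_i}$ by at most $e^{2\pi}$. At termination we therefore have
$$\max_i\ell_i\le3\ln n+4,\qquad \sum_kT(v^{(k)})\ge\frac{\tau\ln n}{4\gamma}.$$

*Combining them.* Let the $\sigma_k$ be independent, equal to $2$ with probability $1/3$ and to $-1$ otherwise. Their first three moments are $0,2,2$. So $Z=\sum_k\sigma_kv^{(k)}\in W$ satisfies
$$\mathbb ET(Z)=2\sum_kT(v^{(k)}),\qquad \mathbb EZ_i=0,\qquad \mathbb EZ_i^2=2\ell_i .$$
By Fact 3.3, with constant probability both $T(Z)\ge\tau\ln n/(2\gamma)$ and $\|Z\|_\infty=O(\log n)$. The feasible point $Z/\|Z\|_\infty$ then has value $\Omega(\tau/(\gamma\log^2n))$. ∎

Each call only has to find an adversarial example for $\mathrm{sgn}(\tau/4-g_p)$ at the origin. The theorem thus applies to every attack that is guaranteed to succeed within radius $\gamma$ whenever an adversarial example exists within radius one.

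For our second consequence, consider $m=n^{3/2-\nu}$ equations $z_iz_jz_k=\pm1$ on random triples, for a fixed $\nu\in(0,1/2)$. In one distribution the right-hand sides are uniform. In the other they come from a hidden assignment and are flipped independently with probability $0.1$. The *noisy 3-XOR hypothesis* (cf. [ABW10]) states that for every such $\nu$, no randomized polynomial-time algorithm distinguishes the two with constant advantage.

**Corollary 6.2.** *Fix $\nu\in(0,1/4)$. Cubics have no $\gamma$-radius approximation*

*(a) for $\gamma=2^{(\log n)^{1-\nu}}$, unless NP has randomized quasi-polynomial-time algorithms;*

*(b) for $\gamma=n^{1/4-\nu}$, under the noisy 3-XOR hypothesis.*

*Proof.* Given a 3-XOR system, take $W=\mathbb R^n$ and let $T$ be the signed sum of its monomials. This form is multilinear, so any point of $B$ can be moved to a vertex without decreasing $T$. At a vertex, $T$ is twice the advantage over a random assignment.

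Håstad and Venkatesh [HV04] show that approximating this advantage within $2^{(\log n)^{1-\nu'}}$ is NP-hard under quasi-polynomial reductions, for every $\nu'>0$ (see also [KN08]). Taking $\nu'<\nu$ and applying Theorem 6.1 proves (a).

For (b), Hoeffding's inequality and a union bound give $\max_BT=O(\sqrt{mn})$ with high probability in the uniform case. In the planted case, $\max_BT\ge m/2$ with high probability. The ratio is $\Omega(n^{1/4-\nu/2})$, which outgrows $n^{1/4-\nu}\log^2n$. ∎

In contrast, rescaling the output of an $\tilde O(\sqrt n)$-approximation gives $\gamma=\tilde O(n^{1/6})$ for cubic forms.

**Remark 6.3.** For Euclidean perturbations the equivalence holds up to constant factors, with $\alpha$ the approximation ratio for cubic forms on the unit sphere. In Section 5, an eigenvector computation replaces the quadratic SDP, and one takes $D=(\theta/16)I$. The body $K$ is then within a factor $\sqrt2$ of an ellipsoid, so the proof gives $\gamma=O(\alpha)$. Conversely, one call on $T(z)-\frac\tau2\|z\|_2^2$ yields a unit vector of value at least $\tau/(2\gamma)$. With [So11], this gives a Euclidean attack with $\gamma=O(\sqrt{n/\log n})$.

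## 7 Admissible Classes of Higher Degree

Fix a finite set of colors and a finite list $\Lambda$ of monomials in colored variables. A monomial is *allowed* if it is obtained from a divisor of a member of $\Lambda$ by an injective, color-preserving renaming of the variables. Let $\mathcal F_\Lambda$ consist of the linear combinations of allowed monomials, with the colors of the $n$ variables given as part of the input.

This class is closed under linear combinations and translations, as required in [ADV19, Definition 5.1]. Examples include all polynomials of degree $d$, the multilinear ones, and those with prescribed degree bounds in several blocks of variables.

Call a variable *curved* if its square is allowed, and *flat* otherwise. Call a curved variable *coupled* if its product with a different curved variable is allowed. These properties depend only on the color.

**Theorem 7.1.** *If every allowed monomial has total degree at most three in its coupled variables, then $\mathcal F_\Lambda$ has an $O_\Lambda(\sqrt n)$-radius approximation. Otherwise, unless $\mathrm{NP}=\mathrm{RP}$, it has no $2^{n^c}$-radius approximation for any constant $c$.*

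*Proof.* **The tractable case.** Write $g=g(x,y)$, with $x$ curved and $y$ flat, and let $(x^*,y^*)$ maximize $g$ on $B$. The polynomial $p(y)=g(x^*,y)=\sum_Sp_S\prod_{i\in S}y_i$ is multilinear of degree at most $d=d(\Lambda)$.

Give $y$ independent uniform coordinates in $\{\pm\rho\}$. Then $p(y)$ has mean $p(0)$ and variance $\sigma^2=\sum_{S\ne\emptyset}p_S^2\rho^{2|S|}$. By Cauchy–Schwarz,
$$p(y^*)-p(0)\le\sum_{S\neq\emptyset}|p_S|\le\sigma\sqrt{(1+\rho^{-2})^n-1}\le c_d\,\sigma$$
for a suitable $\rho=O_d(\sqrt n)$. By Fact 3.3, $g(x^*,y)\ge g(x^*,y^*)$ with probability at least $c_d$.

Once $y$ is fixed, $g(\cdot,y)$ is a cubic in the coupled variables plus univariate polynomials in the other curved variables. Apply Theorem 5.1(b) to the cubic, and maximize each univariate polynomial on $[-1,1]$. A constant number of repetitions suffices.

**The hard case.** Some allowed monomial $\phi$ has degree exactly four and involves only coupled variables. List its variables as $u_1,\dots,u_r$. If there is only one, add a curved variable $u_2$ such that $u_1u_2$ is allowed. Now $r\ge2$, and all the monomials $u_j^2$ and $u_1u_j$ are allowed.

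We reduce from Max-Cut on a graph $([k],E)$, with edges oriented arbitrarily. Take copies $u_{1,i},\dots,u_{r,i}$ for each vertex $i$, and define
$$g=-\sum_{(i,i')\in E}u_{1,i}u_{2,i'}-M\sum_i\big(\phi(u_{1,i},\dots,u_{r,i})-2u_{1,i}^2+1\big)-M^4\sum_{i,j}(u_{1,i}-u_{j,i})^2 .$$
This polynomial lies in $\mathcal F_\Lambda$. Its maximum on $B$ is at least $v^*=2\,\mathrm{maxcut}-|E|\ge0$.

Suppose $u\in\gamma B$ satisfies $g(u)\ge v^*-1/2$. Below, $P$ denotes quantities bounded by a fixed polynomial in $k\gamma$. The first two terms of $g$ are at most $PM$, so $|u_{1,i}-u_{j,i}|\le PM^{-3/2}$. Replacing every $u_{j,i}$ by $u_{1,i}$ thus loses at most $PM^{-1/2}$, and
$$-\sum_{(i,i')\in E}u_{1,i}u_{1,i'}-M\sum_i(u_{1,i}^2-1)^2\ \ge\ v^*-\tfrac12-PM^{-1/2}.$$
It follows that each $u_{1,i}$ is within $PM^{-1/2}$ of $\pm1$. For a large enough $M=(k\gamma)^{O(1)}$, their signs define a cut with $2\,\mathrm{cut}-|E|\ge v^*-1$. Such a cut is maximum. When $\gamma=2^{n^c}$, the number $M$ has polynomially many bits. ∎

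In particular, unless $\mathrm{NP}=\mathrm{RP}$, no efficient relaxation and rounding can do for four moments what Theorem 4.1 does for three, even with an exponentially larger cube.

## 8 Future Directions

We have not determined the optimal exponent for cubics. It is at most $1/2$, and at least $1/4$ under the noisy 3-XOR hypothesis. By Theorems 5.1 and 6.1, finding it is equivalent to finding the exponent for Cubic Programming. Any polynomial improvement of our attack would also improve the bound of [KN08] for 3-XOR. It would be interesting to know whether sections of the cube are harder than the cube itself, and whether the logarithms in Corollary 4.3 can be removed. Finally, our lower bounds concern attacks on a given classifier. They do not apply to a learner, who may choose a classifier that is easy to certify.
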